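\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\tri}{\mathit{tri}}
\newcommand{\scc}{\mathrm{scc}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\step}{\trianglelefteq}

\begin{document}
\sloppy

\title{Flattening Deductive Joint Support Beyond Admissibility:\\
A Locality Barrier for CF2 and SCF2\\ and a Rational Weakly Preferred Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deductive joint support can be given a semantics by flattening it into ordinary attacks between meta-arguments. The correctness of the flattening of Cramer and Bhadra rests on admissibility. We study whether the method extends, on finite frameworks, to the two main families of semantics that give up admissibility. For CF2 and SCF2, which have been proposed as models of human reasoning, we prove an impossibility theorem: every flattening that commutes with unions of frameworks and with renaming of arguments produces some extension that is not a maximal closed conflict-free set. This holds whatever the size of the gadgets, and already for acyclic supports. For acyclic supports, stage and stage2 are exactly those among five standard naive-based semantics that escape this barrier. For the weakly preferred semantics, in contrast, we give a linear-size flattening that enforces closure and is exact for a direct generalization of that semantics to joint support. It yields a variant of ASPIC$-$ with unrestricted rebuttal and undercuts, without preferences and with non-repeating arguments, that satisfies closure and consistency. Over classical logic with finitely many atoms it also satisfies crash resistance and a directional strengthening of non-interference, although inconsistent arguments are neither deleted nor subjected to a special kind of attack.
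\end{abstract}

\section{Introduction}

Much of formal argumentation is organized in two levels. At the structured level, frameworks like ASPIC+~\cite{mp} and ASPIC$-$~\cite{cmo} build arguments from strict and defeasible rules. At the abstract level, a semantics selects arguments from the resulting attack graph, an \emph{argumentation framework} (AF) in the sense of Dung~\cite{dung}. Whether the two levels fit together is measured by rationality postulates: closure, direct and indirect consistency~\cite{ca}, non-interference and crash resistance~\cite{ccd}.

With unrestricted rebuttal, closure fails already under the preferred semantics~\cite{cam}. Cramer and Bhadra~\cite{cb} proposed to record each application of a strict rule as a \emph{deductive joint support}, and then to \emph{flatten} the supports, i.e.\ to replace them by meta-arguments and attacks in the manner of~\cite{meta,gabbay}. The attraction of this method is that an existing semantics can be applied unchanged. Cramer and Friese~\cite{cf} pointed out a gap concerning empty supports. They obtained all five postulates, with preferences, by combining the generalized rebuttals of~\cite{hs} with a preferred semantics defined directly on supports.

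Both approaches rely on admissibility. Two families of semantics abandon it in order to handle odd cycles differently. The first consists of the \emph{naive-based} semantics: naive, stage, CF2~\cite{bgg}, stage2~\cite{dg} and SCF2~\cite{cvt}. Cramer and Bhadra single out CF2 and SCF2, because these predict human judgments well~\cite{cg,cvt}. They remark that their own flattening does not give closure there, and they suggest a direct definition instead. This leaves open whether the fault lies with one gadget or with the method. The second family is based on \emph{weak admissibility}~\cite{bbu20,bbu22}. It has been carried over to assumption-based argumentation by redefining it for collective attacks and supports~\cite{bku,bbr}.

In this paper we examine the reach of flattening for both families. All frameworks are finite and all supporting sets are non-empty. We call a flattening \emph{local} if it commutes with unions of frameworks and with renaming of arguments. It may rewrite attacks as well as supports, use gadgets of any size, and share meta-arguments between gadgets. We prove the following.
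\begin{enumerate}
\item Under naive, CF2 and SCF2 semantics, no local flattening returns only maximal closed conflict-free sets, even for acyclic supports. Under stage and stage2, one does so for acyclic supports (Theorem~\ref{thm:naive}). Thus a deductive version of CF2 or SCF2 that remains naive-based in this sense cannot be obtained by local meta-argumentation, however it is defined. We know of no earlier impossibility result of this kind for the flattening of supports.
\item Under the weakly preferred semantics, a local flattening of linear size enforces closure. Its extensions correspond bijectively to those of a direct generalization of that semantics (Theorem~\ref{thm:tri}).
\item This flattening yields a preference-free variant of ASPIC$-$ that satisfies closure and consistency for every consistent set of strict rules. Over classical logic with finitely many atoms it satisfies all five postulates (Theorem~\ref{thm:post}). Non-interference even holds for added rules that read the old vocabulary, provided that their conclusions use only new atoms. Earlier systems with undercuts protect themselves against inconsistent arguments by deleting them~\cite{wp} or by generalized rebuttals~\cite{cf}. Here the abstract semantics does this work.
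\end{enumerate}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:naive} treats the naive-based semantics and Section~\ref{sec:weak} treats weak admissibility. Section~\ref{sec:post} establishes the postulates, and Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries of Abstract and Structured Argumentation}
\label{sec:prelim}

\begin{definition}
An \emph{AF} is a finite directed graph $F=(\Ar,\to)$. For $E\subseteq\Ar$, let $E^+$ be the set of arguments attacked by $E$. Two arguments \emph{conflict} if one attacks the other. A conflict-free set $E$ is
\begin{itemize}
\item \emph{admissible} if it attacks all its attackers, and \emph{stable} if $E\cup E^+=\Ar$;
\item \emph{naive} if it is a maximal conflict-free set;
\item \emph{stage} if its \emph{range} $E\cup E^+$ is maximal among ranges of conflict-free sets.
\end{itemize}
An argument is \emph{odd} if it lies on a simple directed cycle of odd length, loops included. A naive set is \emph{SCOOC-naive} if it contains or attacks every argument $a$ such that neither $a$ nor any attacker of $a$ is odd.
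\end{definition}

We use Richardson's theorem~\cite{rich} that an AF without odd cycles has a stable extension. Applied to the non-odd arguments, it shows that SCOOC-naive sets exist. We also use the fact that every closed walk of odd length contains an odd cycle.

\begin{definition}
Let $\beta$ be a semantics. If $F$ has exactly one strongly connected component (SCC), then $\scc(\beta)(F)=\beta(F)$. Otherwise $E\subseteq\Ar$ belongs to $\scc(\beta)(F)$ iff for every SCC $C$, the set $E\cap C$ is an $\scc(\beta)$-extension of $F$ restricted to $C\setminus(E\setminus C)^+$. \emph{CF2} is $\scc(\text{naive})$ and \emph{stage2} is $\scc(\text{stage})$. \emph{SCF2} deletes all self-attackers and then applies $\scc(\text{SCOOC-naive})$.
\end{definition}

The following standard property lets us construct extensions step by step.

\begin{lemma}\label{lem:unfold}
Let $\sigma=\scc(\beta)$ and let $Z\subseteq\Ar$ be \emph{unattacked}, i.e.\ receive no attack from outside. Then $E\in\sigma(F)$ iff $E\cap Z\in\sigma(F|_Z)$ and $E\setminus Z\in\sigma(F')$, where $F'$ results from deleting $Z\cup(E\cap Z)^+$.
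\end{lemma}

\begin{proof}
We use induction on $|\Ar|$, and may assume $\emptyset\neq Z\neq\Ar$. The set $Z$ is a union of SCCs, and the conditions on these SCCs say that $E\cap Z\in\sigma(F|_Z)$. Split $F'$ repeatedly by the induction hypothesis, along what remains of the other SCCs in topological order. This shows that the conditions on the other SCCs say that $E\setminus Z\in\sigma(F')$.
\end{proof}

\begin{definition}[\cite{bbu20}]
The \emph{reduct} $F^E$ results from deleting $E\cup E^+$. A conflict-free set $E$ is \emph{weakly admissible} if none of its attackers belongs to a weakly admissible set of $F^E$. Maximal weakly admissible sets are \emph{weakly preferred}.
\end{definition}

Call an AF \emph{void} if it has no non-empty weakly admissible set. Baumann, Brewka and Ulbricht~\cite{bbu22} proved that $E$ is weakly preferred iff $E$ is conflict-free and $F^E$ is void. Consequently, $F$ is void iff no non-empty conflict-free set has a void reduct.

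\begin{definition}[after \cite{cb}]
A \emph{Joint Support Bipolar Argumentation Framework} (JSBAF) $J=(\Ar,\to,\Rightarrow)$ is an AF together with a set of \emph{supports} $S\Rightarrow d$, where $\emptyset\ne S\subseteq\Ar$ and $d\in\Ar$. The supports are \emph{acyclic} if $\Ar$ can be ordered so that in every support $d$ comes after all members of $S$. A set $E$ is \emph{closed} if $S\subseteq E$ and $S\Rightarrow d$ imply $d\in E$. It is \emph{coherent} if it is closed and conflict-free.
\end{definition}

We next recall the structured level~\cite{cmo,cb}.

\begin{definition}
An \emph{argumentation system} $AS=(R_s,R_d,n)$ over a language with negation consists of a finite set $R_s$ of strict rules $\varphi_1,\dots,\varphi_k\mapsto\varphi$, a finite set $R_d$ of defeasible rules $\varphi_1,\dots,\varphi_k\Mapsto\varphi$ (with $k\ge0$), and a partial function $n$ that names defeasible rules by formulas. We call $\varphi$ the \emph{head} of the rule, and write $\varphi=-\psi$ if one of $\varphi,\psi$ is the negation of the other.

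An \emph{argument} $A$ applies a rule, its \emph{top rule}, to arguments for the antecedents, its \emph{immediate subarguments}. Its conclusion $\Conc(A)$ is the head of the top rule. It is \emph{defeasible} if it uses a defeasible rule anywhere, and \emph{strict} otherwise. A set of formulas is \emph{consistent} if it contains no pair $\varphi,\neg\varphi$. The system $AS$ is \emph{consistent} if the conclusions of its strict arguments form a consistent set.
\end{definition}

\begin{definition}
For a finite set $X$ of atoms, let $L_X$ be the set of propositional formulas over $X$, taken up to equivalence. A system is \emph{classical over $X$} if its language is $L_X$ and its strict rules are all valid inferences with pairwise distinct antecedents. The \emph{union} of two classical systems is the classical system with the atoms and the named defeasible rules of both.
\end{definition}

\begin{definition}[after \cite{ca,ccd,wp}]
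Consider a formalism that assigns sets of conclusions to consistent systems.
\begin{itemize}
\item It satisfies \emph{closure} if each such set is closed under $R_s$, \emph{direct consistency} if each is consistent, and \emph{indirect consistency} if the closure of each under $R_s$ is consistent.
\item It satisfies \emph{non-interference} if, for classical systems $AS_1,AS_2$ over disjoint sets $X_1,X_2$, the conclusion sets of $AS_1$ are exactly the intersections of those of the union with $L_{X_1}$.
\item It satisfies \emph{crash resistance} if there is no classical $AS_1$ such that, for every classical $AS_2$ over other atoms, the union has the same conclusion sets as $AS_1$ read in the joint language.
\end{itemize}
\end{definition}

\section{Flattening under Naive-Based Semantics}
\label{sec:naive}

To prove something about all flattenings, we first say what a flattening is.

\begin{definition}
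A \emph{flattening} $\Phi$ maps each JSBAF $J=(\Ar,\to,\Rightarrow)$ to an AF whose nodes include $\Ar$. For a semantics $\sigma$, put $\Phi_\sigma(J)=\{E\cap\Ar\mid E\in\sigma(\Phi(J))\}$. We call $\Phi$ \emph{local} if the following hold.
\begin{itemize}
\item $\Phi(J\cup J')=\Phi(J)\cup\Phi(J')$, with unions taken componentwise.
\item The nodes of $\Phi(J)$ are expressions built by tuples and sets from fixed symbols and from the arguments of $J$, which count as atomic. Moreover, $\Phi$ commutes with every injective renaming of arguments, acting on expressions by substitution.
\end{itemize}
We say that $\Phi$ \emph{rewrites only supports} if $\Phi(\Ar,\to,\Rightarrow)$ is $\Phi(\Ar,\emptyset,\Rightarrow)$ with the attacks $\to$ added, and arguments that occur in no support are isolated in $\Phi(\Ar,\emptyset,\Rightarrow)$.
\end{definition}

The first condition is the usual modularity of translations~\cite{dw}. The two-step flattening of~\cite{cb} is local and rewrites only supports. We begin by showing that no flattening that rewrites only supports can work for a naive-based semantics, unless it rejects arguments in the absence of any attack.

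\begin{proposition}\label{prop:supports}
Let $\sigma$ be naive, stage, CF2, stage2 or SCF2, and let $\Phi$ rewrite only supports. Let $J_0$ have the arguments $a,d,u$, no attacks, and the single support $\{a\}\Rightarrow d$. If some member of $\Phi_\sigma(J_0)$ contains $a$ and $d$, then for some $J$ a member of $\Phi_\sigma(J)$ is not closed.
\end{proposition}

\begin{proof}
Let $E_0$ be a $\sigma$-extension of $G=\Phi(J_0)$ that contains $a$ and $d$. Obtain $J$ by adding $a\to u\to d\to a$, and for stage and stage2 also $u\to u$. It suffices to find an extension of $G'=\Phi(J)$ that contains $a$, since it cannot contain $d$.

Every restriction of $G'$ that contains $a$ and $u$ has a naive set containing $a$. If $u\to u$ was added, it also has a stage set containing $a$. Indeed, some stage set has a range that includes that of $\{a\}$, and it can cover $u$ only by containing $a$. This settles naive and stage.

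For the other three semantics, $u\in E_0$ because $u$ is isolated in $G$. For SCF2, first delete the self-attackers, which are the same in $G$ and $G'$. Let $C$ be the SCC of $a,u,d$ in what remains of $G'$. As long as $C$ is attacked from outside, take an unattacked SCC $Z$. It is also an unattacked SCC of what remains of $G$, so we may choose $E_0\cap Z$ in it and apply Lemma~\ref{lem:unfold} to both frameworks. None of $a,u,d$ is deleted. Eventually $C$ is unattacked, and it suffices to find an extension of $G'|_C$ containing $a$. For CF2 and stage2 this was done above.

For SCF2, the set $E_0\cap C$ is an extension of $G|_C$ by Lemma~\ref{lem:unfold}. Extend $(E_0\cap C)\setminus\{u,d\}$ to a naive set $N$ of $G'|_C$. Suppose that $b\in C$ and its attackers are not odd in $G'|_C$. Then they differ from $a,u,d$ and are not odd in $G|_C$. In the stepwise construction of $E_0\cap C$, the node $b$ is either deleted because it is attacked, or lies in an SCC in which a SCOOC-naive set is chosen. So $E_0\cap C$ contains or attacks $b$, and hence so does $N$. Thus $N$ is SCOOC-naive.
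\end{proof}

Rewriting the attacks as well gives more power. The counterpart of a naive set in a JSBAF is a maximal coherent set, and under two of the five semantics these sets can now be obtained.

\begin{lemma}\label{lem:stage}
There is a local flattening $\Phi$ such that for every $J$ with acyclic supports, both $\Phi_{\mathrm{stage}}(J)$ and $\Phi_{\mathrm{stage2}}(J)$ consist exactly of the maximal coherent sets of $J$.
\end{lemma}

\begin{proof}
Keep the arguments and attacks of $J$, and add the following.
\begin{itemize}
\item For each argument $a$, add a node $a'$ in mutual attack with $a$, and a self-attacker $m_a$. The node $m_a$ is attacked by $a$, by all arguments conflicting with $a$, and by $a'$ if $a\to a$.
\item For each support $\kappa=(S,d)$, add a self-attacker $c_\kappa$ attacked by $d$ and by all $a'$ with $a\in S$. For each $a\in S$, add a node $w_{\kappa,a}$ that attacks $m_a$ and is attacked by $d$ and by all $b'$ with $b\in S\setminus\{a\}$.
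\item Add one self-attacker in mutual attack with every other node.
\end{itemize}
This flattening is local. Assume $\Ar\ne\emptyset$, the other case being trivial. The stable extensions restrict exactly to the coherent sets $E$ in which every $a\notin E$ has one of three properties: it attacks itself, it conflicts with $E$, or it occurs in a support $S\Rightarrow d$ with $a\in S$, $S\setminus\{a\}\subseteq E$ and $d\notin E$.

Every maximal coherent set is such a set. Conversely, if $E\subsetneq E'$ with $E'$ coherent, then the last member of $E'\setminus E$ in the acyclic order has none of the three properties. So the stable extensions give exactly the maximal coherent sets. In particular they exist, so they are the stage extensions. As $\Phi(J)$ is strongly connected, they are also the stage2 extensions.
\end{proof}

In the rest of this section we show that nothing of this kind is possible for CF2 and SCF2. Fix a local flattening $\Phi$. We construct an extension that treats a large set of arguments alike, although no maximal coherent set does. The idea of preserving indistinguishability comes from lower bounds for anonymous networks~\cite{angluin}. The obstacle here is that choosing a naive set in an SCC does break symmetry. We therefore keep layers of arguments in reserve, and give one up whenever symmetry has to be broken.

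\paragraph{The frameworks.}
Let $H$ be a hypergraph without isolated vertices whose hyperedges are ordered triples of distinct vertices, any two sharing at most one vertex. For a hyperedge $e=(u,v,w)$, let $J_e$ have the arguments $u,v,w,d_e$, the attack $d_e\to d_e$ and the support $\{u,v,w\}\Rightarrow d_e$. Put $J_H=\bigcup_e J_e$. The coherent sets of $J_H$ are the vertex sets that include no hyperedge. This generalizes Caminada's tandem example~\cite{cam}: each hyperedge lists three people who cannot all ride.

By locality, $\Phi(J_H)$ is a union of copies $\Phi(J_e)$ of one finite graph $\Gamma$. A node is \emph{global} if it mentions no argument. It is a \emph{vertex node} if it mentions one vertex and no other argument. All other nodes are \emph{private}; they mention $d_e$ or two vertices, so they belong to a single hyperedge. We write vertex nodes as $(v,i)$, with $i$ in a finite set $K$ that depends only on $\Phi$, and private nodes as $(e,l)$. For one fixed $i$, the node $(v,i)$ is $v$ itself.

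Permuting the three vertices of $e$ preserves $\Phi(J_e)$. So whether $(v,i)$ attacks itself depends only on $i$. Likewise, for distinct $u,v$ in a common hyperedge, whether $(u,i)$ and $(v,i')$ conflict depends only on $i$ and $i'$. If they do, we write $i\sim i'$. This relation is symmetric. Nodes of distinct vertices without a common hyperedge never conflict.

\begin{definition}\label{def:H}
Let $m=2|K|$. A \emph{colour} is a pair $(j,c)$ with \emph{layer} $j\in\{1,\dots,m+1\}$ and $c\in\Z_3$. Choose pairwise distinct powers of $5$, denoted $\delta_*$ and $\delta_{w,\rho}$ for each colour $w$ and each $\rho\in\{1,2,3\}$. Let $p$ be a prime exceeding six times the largest of them. The vertices of $H$ are the triples $(j,c,t)$ with $(j,c)$ a colour and $t\in\Z_p$. There are two kinds of hyperedges.
\begin{itemize}
\item For all colours $w=(k,b)$ and $(j,c)$ with $k<j$, all $\rho$ and all $t$, take
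\[\big((k,b,t),\ (j,c,t+\delta_{w,\rho}),\ (j,c+1,t+3\delta_{w,\rho})\big),\]
rotated cyclically so that the \emph{lower} vertex $(k,b,t)$ is in position $\rho$. The other two vertices are \emph{upper}.
\item For all $c$ and $t$, take
\[\big((m+1,c,t),\ (m+1,c+1,t+\delta_*),\ (m+1,c+2,t+3\delta_*)\big).\]
\end{itemize}
\end{definition}

The numbers $\pm\delta,\pm2\delta,\pm3\delta$, for the chosen powers $\delta$, are pairwise distinct modulo $p$. So two vertices of a hyperedge determine its $\delta$ and their places in it, and thereby the hyperedge. Hence $H$ is of the required kind. Vertices of the same colour share no hyperedge. Adding a constant to $t$, which we call a \emph{translation}, is an automorphism of $H$ and of $\Phi(J_H)$.

\begin{lemma}\label{lem:top}
Every maximal coherent set of $J_H$ contains some but not all vertices of layer $m+1$.
\end{lemma}

\begin{proof}
The layer includes a hyperedge, so no coherent set includes it. Every hyperedge that meets the layer has at least two vertices in it. So a coherent set that avoids the layer can be enlarged by any one of its vertices.
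\end{proof}

\paragraph{Classes.}
For $0\le s\le m$, let $U_s$ be the union of the layers above $s$. The \emph{$s$-classes} of vertices are $U_s$ and the individual colours of layers at most $s$. Two hyperedges are in the same $s$-class if their vertices are so position by position. The hyperedges inside $U_s$ form the \emph{inner} class. Those with exactly two vertices in $U_s$ form \emph{mixed} classes, one for each lower colour $w$ and each position $\rho$. Each remaining class is a single orbit under translation.

The $s$-classes of nodes are the singletons of global nodes, the sets $(C,i)=\{(v,i)\mid v\in C\}$ for vertex classes $C$, and the analogous sets $(D,l)$ for hyperedge classes $D$. Increasing $s$ refines all these partitions, and translations preserve every class.

\begin{lemma}\label{lem:weights}
Fix $s$. There are positive node weights $\mu$ with the following property. If there is an attack from an $s$-class $X$ to an $s$-class $Y$, then the attacks from $X$ to $Y$ can be weighted positively so that each $x\in X$ emits total weight $\mu(x)$ and each $y\in Y$ receives total weight $\mu(y)$. In particular, every node of $X$ attacks $Y$, and every node of $Y$ is attacked by $X$.
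\end{lemma}

\begin{proof}
We put a positive probability distribution $\mu$ on every class of vertices and of hyperedges, in such a way that the vertex in any given position of a random hyperedge of a class is distributed according to $\mu$.

Take the uniform distribution on all classes other than $U_s$ and the mixed ones. A vertex of layer $j>s$ occupies a given position in exactly $3(m+1-j)+6(j-1-s)$ inner hyperedges, plus one more if $j=m+1$. This number is positive and depends only on $j$. Let $\mu$ on $U_s$ be proportional to it. In a mixed class, each vertex of $U_s$ occupies each upper position exactly once, and the two upper vertices of a hyperedge have the same weight. Give the hyperedge that weight. Its lower vertex is then uniformly distributed, by invariance under translation.

Vertex nodes and private nodes inherit $\mu$, and global nodes get weight $1$. Take an attack of $\Gamma$ and a hyperedge class in which its copies lead from $X$ to $Y$. Its copy in a random hyperedge of that class is a random attack whose two ends are distributed according to $\mu$. Averaging over all such choices gives the required weights.
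\end{proof}

For a union $Z$ of $s$-classes, the \emph{$s$-quotient} of $Z$ is the graph on these classes that has an edge from $X$ to $Y$ iff some node of $X$ attacks some node of $Y$. The next lemma is what allows us to handle SCF2. In it, oddness of nodes refers to the subgraph on $Z$.

\begin{lemma}\label{lem:odd}
Let $Z$ be a union of $s$-classes. If $Z$ includes a class $(U_s,i)$, assume $s<m$ and put $s'=s+1$. Otherwise put $s'=s$. Then every odd cycle $\gamma$ of the $s'$-quotient of $Z$ passes through a class all of whose nodes are odd.
\end{lemma}

\begin{proof}
\underline{Case 1: all classes of $\gamma$ are private.} An attack between private nodes stays within one hyperedge. So $\gamma$ comes from an odd cycle of $\Gamma$ and a single hyperedge class $D$. Since $Z$ is a union of $s$-classes, it includes the copy of this cycle in every hyperedge of the $s$-class containing $D$. Hence even the $s$-classes that contain the classes of $\gamma$ consist of odd nodes.

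\noindent\underline{Case 2: $\gamma$ has a class $X$ that is global or of the form $(w,i)$ for a colour $w$.} By Lemma~\ref{lem:weights} we can follow $\gamma$ once, from a node of $X$ to a translate of that node. Concatenating $p$ successive translates of this walk gives a closed walk of odd length. It contains an odd cycle, which follows $\gamma$ and therefore meets $X$. Translations act transitively on $X$, so all nodes of $X$ are odd.

\noindent\underline{Case 3: otherwise.} Now $s'=s+1$, and $\gamma$ splits into passages, each leading from a class $(U_{s'},i)$ to the next such class. A passage is a path of $\Gamma$ with private interior, taken in the inner class or in a mixed class. Its ends use at most two of the three positions.

Move each passage in the inner class to a mixed class whose lower colour lies in layer $s+1$ and whose lower position is not used by the passage. These two hyperedge classes lie in the same $s$-class, so the new passage still lies in $Z$. We obtain a closed walk of odd length in the quotient, and it contains an odd cycle $\gamma'$. If all classes of $\gamma'$ are private, we are done by the last sentence of Case~1, since each of them shares an $s$-class with a class of $\gamma$.

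Otherwise $\gamma'$ contains a class $X=(U_{s'},i)$, which is also on $\gamma$. Fix a layer $j>s'$ and identify it with the group $\Z_3\times\Z_p$. Follow $\gamma'$ through mixed hyperedges, starting at $(v,i)$ with $v$ in layer $j$. The two upper vertices of a hyperedge lie in the same layer, so we arrive at $(v+g,i)$ for some group element $g$. Shifting the upper vertices by a group element permutes the hyperedges of each mixed class that meet layer $j$, and so maps such walks to such walks. Concatenating $3p$ successive shifts by $g$ gives a closed walk of odd length. It contains an odd cycle through some $(v',i)$ with $v'$ in layer $j$. Shifting that cycle shows that all these nodes are odd. Since $j$ was arbitrary, all nodes of $X$ are odd.
\end{proof}

\begin{lemma}\label{lem:choice}
Let $Z$ be a union of $s$-classes, let $K_Z=\{i\mid (U_s,i)\subseteq Z\}$, and suppose that $s''=s+2|K_Z|$ is at most $m$. Then the subgraph on $Z$ has a naive set that is a union of $s''$-classes and contains or attacks every non-odd node of that subgraph.
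\end{lemma}

\begin{proof}
Take $s'$ as in Lemma~\ref{lem:odd}. By that lemma, the $s'$-classes that contain a non-odd node induce a subgraph of the quotient without odd cycles. It has a stable extension by Richardson's theorem. Let $N_1$ be the union of the classes in this extension. Then $N_1$ is conflict-free, and by Lemma~\ref{lem:weights} it contains or attacks every non-odd node.

Call $i\in K_Z$ \emph{contested} if $i\sim i$, the nodes $(v,i)$ do not attack themselves, and $(U_{s'},i)$ has no conflict with $N_1$. Choose a maximal family of distinct contested indices $i_1,\dots,i_h$ with $i_r\not\sim i_{r'}$ for $r\ne r'$. Then $s'+h\le s''$. Let $w_r$ be a colour of layer $s'+r$, and put
\[N_2=N_1\cup(w_1,i_1)\cup\dots\cup(w_h,i_h).\]
This is a conflict-free union of $s''$-classes. Every contested $i$ satisfies $i\sim i_r$ for some $r$, and every vertex of $U_{s''}$ shares a hyperedge with a vertex of colour $w_r$. So for contested $i$, every node of $(U_{s''},i)$ conflicts with $N_2$.

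Add $s''$-classes within $Z$ to $N_2$ as long as the set stays conflict-free, and call the result $N$. Let $X\subseteq Z$ be a class that was left out. We show that none of its nodes can be added. If $X$ has a conflict with $N$, then each of its nodes has one, by Lemma~\ref{lem:weights}. If $X$ contains a self-attacker, it consists of self-attackers. The only other possibility is that two distinct nodes of $X$ conflict. This forces $X=(U_{s''},i)$ with $i\sim i$. Then either $i$ is contested, or every node of $(U_{s'},i)$ conflicts with $N_1$ by Lemma~\ref{lem:weights}. In both cases all nodes of $X$ conflict with $N$. Hence $N$ is naive.
\end{proof}

\begin{lemma}\label{lem:run}
$\Phi(J_H)$ has a CF2 extension and an SCF2 extension each of which is a union of $m$-classes.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:unfold} repeatedly. We maintain a number $s$ such that the remaining graph is a union of $s$-classes, and $s$ is at most twice the number of indices $i$ for which $(U_s,i)$ has been deleted. Initially $s=0$. For SCF2 we first delete the self-attackers, which form a union of $0$-classes.

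Take an unattacked SCC of the $s$-quotient of the remaining graph, and let $Z$ be the union of its classes. Then $Z$ is unattacked. Every attack within $Z$ lies above an edge of some cycle of the quotient. Along that cycle, the weights of Lemma~\ref{lem:weights} form a circulation: every node emits as much as it receives. An edge of positive weight in a circulation lies on a cycle. So there are no attacks between different SCCs of $Z$, which means that $Z$ is a union of unattacked SCCs.

The invariant gives $s''=s+2|K_Z|\le m$. The set $N$ of Lemma~\ref{lem:choice} is naive, and indeed SCOOC-naive, in each SCC of $Z$. Choose it and delete $Z\cup N^+$. By Lemma~\ref{lem:weights} this set is a union of $s''$-classes. The classes $(U_s,i)$ with $i\in K_Z$ have now been deleted, so the invariant holds for $s''$. When no node is left, the union of the chosen sets is the required extension.
\end{proof}

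These lemmas yield the classification.

\begin{theorem}\label{thm:naive}
Let $\sigma$ be naive, stage, CF2, stage2 or SCF2. The following are equivalent.
\begin{enumerate}
\item There is a local flattening $\Phi$ such that, for every JSBAF $J$ with acyclic supports, every member of $\Phi_\sigma(J)$ is a maximal coherent set.
\item $\sigma$ is stage or stage2.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:stage} covers stage and stage2. For the other three semantics, let $\Phi$ be local and take $H$ from Definition~\ref{def:H}. The supports of $J_H$ are acyclic, and $U_m$ is layer $m+1$. So each extension of Lemma~\ref{lem:run} contains all or none of the vertices of that layer. By Lemma~\ref{lem:top}, its restriction to $J_H$ is not a maximal coherent set. This also covers the naive semantics, because CF2 extensions are naive~\cite{bgg}.
\end{proof}

The first condition asks for little. The flattening need not produce all maximal coherent sets, and it need not agree with $\sigma$ on frameworks without supports. Invariance under renaming is essential for the hard instances, however. Given a fixed order on the arguments, one could let the two smaller vertices of each hyperedge jointly attack the largest one, and so compute a maximal coherent set greedily.

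\section{Flattening under Weak Admissibility}
\label{sec:weak}

The characterization of weakly preferred extensions by void reducts can be read as a game. A move deletes a non-empty conflict-free set together with its targets, and the void frameworks are the losing positions. This alternation also underlies the PSPACE-completeness results of~\cite{duw}. We extend the game to JSBAFs by requiring that the arguments played so far form a closed set. In particular, a support for a defeated argument survives as a constraint on its supporters, as in the reduct of Berthold, Bl\"umel and Rapberger~\cite{bbr}.

\begin{definition}\label{def:game}
Let $P$ be a closed set in a JSBAF. A \emph{move} from $P$ is a non-empty conflict-free set $I\subseteq\Ar\setminus(P\cup P^+)$ such that $P\cup I$ is closed. By recursion on $|\Ar\setminus P|$, the set $P$ is \emph{settled} if there is no move $I$ from $P$ with $P\cup I$ settled. A \emph{weak extension} is a settled coherent set.
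\end{definition}

A move may attack earlier moves, so $P$ need not be conflict-free. Every JSBAF has a weak extension, because $\emptyset$ is settled or has a move to a settled set. Without supports, the weak extensions are the weakly preferred extensions.

The difficulty in flattening this game is that meta-arguments can be played too, which can change the winner. We use a gadget built from three-cycles in which every such deviation loses.

\begin{definition}
The flattening $\tri(J)$ keeps the arguments and attacks of $J$. For each support $\kappa=(S,d)$ it adds the nodes $y_\kappa$, $z_\kappa$ and $x_{\kappa,a}$ for $a\in S$. It adds the following attacks for all $a\in S$:
\[
a\to x_{\kappa,a},\qquad
x_{\kappa,a}\to y_\kappa\to z_\kappa\to x_{\kappa,a},\qquad
y_\kappa\to a,\qquad y_\kappa\to d,\qquad d\to y_\kappa .
\]
\end{definition}

This flattening is local and rewrites only supports. It spends $|S|+2$ nodes and $O(|S|)$ attacks on each support.

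\begin{lemma}\label{lem:void}
A void AF has no non-empty admissible set, and so in particular no unattacked node. It also has no node that attacks nothing.
\end{lemma}

\begin{proof}
Let $D\neq\emptyset$ be admissible in $F$, and let $E$ be weakly preferred in $F^D$. Then $D\cup E$ is conflict-free and has the void reduct $(F^D)^E$. So $F$ is not void.

Let $x$ attack nothing, and let $E$ be weakly preferred in $F$ with $x$ deleted. If $E$ attacks $x$, then $E\ne\emptyset$ and $F^E$ is void. Otherwise $E\cup\{x\}$ is conflict-free and has a void reduct. Again $F$ is not void.
\end{proof}

For a closed set $P$, let $F_P$ be the restriction of $\tri(J)$ to the following nodes: the arguments outside $P\cup P^+$ and, for each support $\kappa=(S,d)$ with $d\notin P$, the nodes $y_\kappa$, $z_\kappa$ and $x_{\kappa,a}$ with $a\in S\setminus P$. For $I\subseteq\Ar$, put $\hat I=I\cup\{z_{(S,d)}\mid S\Rightarrow d,\ d\in I\}$.

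\begin{lemma}\label{lem:sim}
Let $P$ be closed.
\begin{enumerate}
\item If $I$ is empty or a move from $P$, then $\hat I$ is conflict-free in $F_P$ and its reduct is $F_{P\cup I}$.
\item If $M$ is conflict-free in $F_P$ and has a void reduct, then $M=\hat I$, where $I$ is empty or a move from $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A node $z_\kappa$ conflicts only with $y_\kappa$ and the nodes $x_{\kappa,a}$, so $\hat I$ is conflict-free. If $d\in I$, the whole gadget of $(S,d)$ is deleted. Otherwise exactly its nodes $x_{\kappa,a}$ with $a\in I$ are deleted.

2. Put $I=M\cap\Ar$. Consider a support $\kappa=(S,d)$ with $d\notin P$, and drop the index $\kappa$. Since $P$ is closed, at least one node $x_a$ belongs to $F_P$. We apply Lemma~\ref{lem:void} to the reduct.

\noindent\underline{Case 1: $d\in I$.} Then $y$ is deleted and $y\notin M$. So $z\in M$, since otherwise $z$ would remain unattacked. Hence no $x_a$ is in $M$.

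\noindent\underline{Case 2: $d\notin I$.} If some $x_a$ were in $M$, then $y,z\notin M$ and $y$ would be deleted, so $z$ would remain unattacked. If $y$ were in $M$, then $M$ would contain neither $z$ nor a member of $S$, so some $x_a$ would remain and attack nothing. Thus $M$ contains neither $y$ nor any $x_a$, and $y$ remains in the reduct. If $z\in M$ or $S\subseteq P\cup I$, then no $x_a$ remains. The set $\{y\}$ would then be admissible, since $y$ attacks its only other attacker $d$. So $z\notin M$ and $S\not\subseteq P\cup I$.

The two cases show that $M=\hat I$ and that $P\cup I$ is closed.
\end{proof}

\begin{theorem}\label{thm:tri}
For every JSBAF $J$, the map $E\mapsto\hat E$ is a bijection from the weak extensions of $J$ to the weakly preferred extensions of $\tri(J)$. In particular, the latter restrict to coherent sets.
\end{theorem}

\begin{proof}
The set $\hat I$ is empty iff $I$ is. So Lemma~\ref{lem:sim} and induction on $|\Ar\setminus P|$ show that $F_P$ is void iff $P$ is settled. Now apply Lemma~\ref{lem:sim} to $F_\emptyset=\tri(J)$.
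\end{proof}

\begin{example}
In the frameworks $J_H$ of Section~\ref{sec:naive}, the moves from a coherent set lead exactly to its proper coherent supersets. So the weak extensions are exactly the maximal coherent sets. On these frameworks, $\tri$ under the weakly preferred semantics achieves what no local flattening achieves under CF2 or SCF2.
\end{example}

\section{Weak Deductive ASPIC$-$ and the Rationality Postulates}
\label{sec:post}

We now apply Theorem~\ref{thm:tri} to structured argumentation. Weak admissibility is defined for finite AFs, so we admit only \emph{non-repeating} arguments, in which no conclusion occurs twice along a branch. Every system has finitely many of these. Arguments with mutually inconsistent subarguments are kept.

\begin{definition}
The JSBAF $J(AS)$ consists of the non-repeating arguments of $AS$, with the following relations.
\begin{itemize}
\item $A\to B$ iff $B$ is defeasible and $\Conc(A)=-\Conc(B)$, or $B$ has a defeasible top rule $r$ and $\Conc(A)=-n(r)$.
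\item If $A$ is defeasible and has a strict top rule, then the set of its defeasible immediate subarguments supports $A$.
\item $\{A\}$ supports each defeasible proper subargument of $A$.
\end{itemize}
The conclusion sets of $AS$ in \emph{Weak Deductive ASPIC$-$} are the sets $\Conc(E\cap\Ar)$, where $E$ is a weakly preferred extension of $\tri(J(AS))$.
\end{definition}

Rebuttal is unrestricted, since a rebutted argument may have a strict top rule. Apart from finiteness, $J(AS)$ differs from the JSBAF of~\cite{cb} in two ways. First, strict arguments occur in no support, which avoids the problem with empty supports found in~\cite{cf}. Second, attacks on subarguments take effect through supports instead of being inherited; this separation of direct attack from argument structure is familiar from~\cite{prakken,liao}. A coherent set contains the defeasible subarguments of its members, so it is also conflict-free in the sense of ASPIC$-$.

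We describe the conclusion sets without reference to arguments, using a notion of derivation in the style of default logic~\cite{reiter}.

\begin{definition}
A \emph{theory} is a consistent set of formulas that is closed under $R_s$. A theory $T$ \emph{permits} a defeasible rule $r$ if $T$ contains the head of $r$ and no formula $-n(r)$. For theories $T\subseteq T'$, write $T\step T'$ if every member of $T'$ is derivable from $T$ by strict rules and rules permitted by $T'$. A theory $T$ is \emph{settled} if there is no settled theory $T'\ne T$ with $T\step T'$.
\end{definition}

The recursion is well-founded because each proper step adds one of finitely many rule heads. Every theory $T$ has a settled $T'$ with $T\step T'$, possibly $T$ itself.

\begin{lemma}\label{lem:theories}
Let $AS$ be consistent and let $T_0$ be the closure of $\emptyset$ under $R_s$. The conclusion sets of $AS$ are exactly the settled theories $T$ with $T_0\step T$.
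\end{lemma}

\begin{proof}
We use the following observation. Let $P$ be closed under subarguments, and let a rule have its antecedents in $\Conc(P)$. Then its head is in $\Conc(P)$ already, or applying the rule to members of $P$ gives a non-repeating argument.

Call $P$ \emph{regular} if it is closed in $J(AS)$, contains the set $P_0$ of all strict arguments, and $\Conc(P)$ is consistent. A regular set is closed under subarguments and under forming non-repeating arguments by strict rules. By the observation, its conclusions form a theory. The set $P_0$ is regular, and $\Conc(P_0)=T_0$. Call a regular set \emph{saturated} if every move from it adds a new conclusion.

(a) \emph{If $I$ is a move from a regular set $P$, then $P\cup I$ is regular and $\Conc(P)\step\Conc(P\cup I)$.} No member of $P\cup I$ attacks a member of $I$, and all members of $I$ are defeasible. Of two arguments with contradictory conclusions, at least one would lie in $I$ and be rebutted by the other. So $P\cup I$ is regular. No member of $I$ is undercut by $P\cup I$, so its top rule is strict or permitted by $\Conc(P\cup I)$. Induction on the structure of arguments gives the required derivations.

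(b) \emph{If $P$ is regular and $\Conc(P)\step T$, then there is a saturated $Q\supseteq P$ with $\Conc(Q)=T$ such that $Q\setminus P$ is empty or a move from $P$.} Let $Q$ be the least superset of $P$ that is closed under forming non-repeating arguments by strict rules and rules permitted by $T$. Clearly $\Conc(Q)\subseteq T$, and the observation gives equality. The set $Q$ is closed in $J(AS)$. No member of $Q$ attacks a member of $Q\setminus P$, because $T$ is consistent and permits the defeasible top rules used. Finally, suppose that a move from $Q$ adds no conclusion, and let $B$ be a member of it of least depth. The immediate subarguments of $B$ lie in $Q$, and its top rule is strict or permitted by $T$. So $B\in Q$, a contradiction.

(c) \emph{A regular set $P$ is settled iff it is saturated and $\Conc(P)$ is settled.} We use induction on $|\Ar\setminus P|$. Suppose that the right-hand side holds. By (a), every move from $P$ leads to a theory $T\ne\Conc(P)$ with $\Conc(P)\step T$. This theory is not settled, so by induction the move does not lead to a settled set. Hence $P$ is settled. Suppose instead that the right-hand side fails. Choose a settled $T$ with $\Conc(P)\step T$, and take $Q$ from (b). The right-hand side holds for $Q$, so $Q\ne P$, and $Q$ is settled by induction. Hence $P$ is not settled.

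Strict arguments are unattacked in $\tri(J(AS))$. By Lemma~\ref{lem:void} and Theorem~\ref{thm:tri}, they belong to every weak extension. So the weak extensions are exactly the settled sets $P_0\cup I$ in which $I$ is empty or a move from $P_0$. The lemma now follows from (a), (b), (c) and Theorem~\ref{thm:tri}.
\end{proof}

The next lemma says that rules cannot influence a vocabulary in which they draw no conclusions. It is stronger than non-interference, because the added rules may depend on that vocabulary through their antecedents and names.

\begin{lemma}\label{lem:direct}
Let $X_1$ and $X_2$ be disjoint finite sets of atoms, and let $AS_1$ be classical over $X_1$. Let $AS$ be classical over $X_1\cup X_2$. Suppose that its defeasible rules are those of $AS_1$, with the same names, together with further rules whose heads lie in $L_{X_2}$. Then the conclusion sets of $AS_1$ are exactly the intersections of those of $AS$ with $L_{X_1}$.
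\end{lemma}

\begin{proof}
For theories $T_1$ over $X_1$ and $T_2$ over $X_2$, let $(T_1,T_2)$ denote the deductive closure of $T_1\cup T_2$. Since the atoms are disjoint, it is consistent and meets $L_{X_i}$ in $T_i$. The theory $T_0$ of $AS$ is the pair of the two sets of tautologies. A rule of $AS_1$ is permitted by $(T_1,T_2)$ iff it is permitted by $T_1$. This gives two facts.
\begin{enumerate}
\item If $(T_1,T_2)\step T$, then $T=(T_1',T_2')$ with $T_1\step T_1'$ in $AS_1$. To see this, add the heads of the defeasible rules used one at a time, closing deductively after each. All intermediate sets are consistent and hence are pairs. Only rules of $AS_1$ enlarge the first component, and their antecedents lie in that component.
\item If $T_1\step T_1'$ and $(T_1',T_2)\step(T_1',T_2')$, then $(T_1,T_2)\step(T_1',T_2')$. Here we concatenate the derivations.
\end{enumerate}
We prove the following two statements simultaneously, by downward induction on $T_1$.
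\begin{itemize}
\item[(i)] If $(T_1,T_2)$ is settled, then $T_1$ is settled.
\item[(ii)] If $T_1$ is settled, then for every $T_2$ there is a settled $(T_1,T_2')$ with $(T_1,T_2)\step(T_1,T_2')$.
\end{itemize}
For (i), suppose that $T_1\step T_1'$ with $T_1'\neq T_1$ settled. By (ii) for $T_1'$ and Fact~2, there is a settled $(T_1',T_2')$ with $(T_1,T_2)\step(T_1',T_2')$. So $(T_1,T_2)$ is not settled.

For (ii), choose a settled $T$ with $(T_1,T_2)\step T$. By Fact~1, $T=(T_1',T_2')$ with $T_1\step T_1'$. If $T_1'\ne T_1$, then $T_1'$ is settled by (i), which contradicts the assumption that $T_1$ is settled.

Now apply Lemma~\ref{lem:theories}. By Fact~1 and (i), every conclusion set of $AS$ restricts to one of $AS_1$. By (ii) and Fact~2, every conclusion set of $AS_1$ arises in this way.
\end{proof}

\begin{theorem}\label{thm:post}
In Weak Deductive ASPIC$-$, every consistent argumentation system has a conclusion set, and closure, direct consistency and indirect consistency hold. For classical systems over finite sets of atoms, non-interference and crash resistance hold as well.
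\end{theorem}

\begin{proof}
By Lemma~\ref{lem:theories}, conclusion sets exist and are theories. This gives the first three postulates. Non-interference is a special case of Lemma~\ref{lem:direct}. For crash resistance, take any $AS_1$ and a fresh atom $q$. The classical system over $\{q\}$ with the single unnamed rule $\Mapsto q$ has one conclusion set, and it contains $q$. By non-interference, every conclusion set of its union with $AS_1$ contains $q$. Without that rule, again by non-interference, none does.
\end{proof}

Lemma~\ref{lem:theories} also shows that the characteristic behaviour of weak admissibility is retained. A rule whose head strictly implies its own undercutter is never permitted, so deleting it changes no conclusion set. Moreover, encode an AF by rules $r_a\colon{}\Mapsto p_a$ with distinct fresh names, and strict rules $p_a\mapsto\neg n(r_b)$ for $a\to b$. Then the proper $\step$-steps are the moves of Definition~\ref{def:game}, so the conclusion sets correspond exactly to the weakly preferred extensions of the AF.

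\begin{example}
Take the defeasible rules $r\colon{}\Mapsto p$ and $\Mapsto q$, and the strict rule $p,q\mapsto\neg n(r)$. In ASPIC+ and ASPIC$-$, the argument for $\neg n(r)$ attacks itself, so weak admissibility disregards it. The arguments for $p$ and $q$ then form a weakly preferred extension, and closure fails.

In Weak Deductive ASPIC$-$, the theories reachable from $T_0=\emptyset$ by $\step$-steps are $\emptyset$, $\{p\}$, $\{q\}$ and $T=\{p,q,\neg n(r)\}$. The theory $T$ is settled and $\{p\}\step T$, so $\{p\}$ is not settled. Since $T$ does not permit $r$, neither $\{q\}\step T$ nor $\emptyset\step T$ holds. So $\{q\}$ is settled, and it is the only conclusion set.
\end{example}

\section{Conclusion and Future Work}
\label{sec:concl}

We have shown that the two families of semantics without admissibility behave very differently under flattening. For CF2 and SCF2, the failure that Cramer and Bhadra observed for their gadget extends to the method: no local flattening guarantees maximal coherent sets. For the weakly preferred semantics, one gadget of linear size is exact. In the finite, preference-free setting it gives all five rationality postulates with unrestricted rebuttal and undercuts.

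Preferences remain to be treated, and in this respect Theorem~\ref{thm:post} is narrower than the result of~\cite{cf}. Deleting attacks by weaker arguments does not appear to be enough. In our game all moves must be jointly closed, so a stronger argument would need a way of retracting a weaker one that was played earlier.

Theorem~\ref{thm:naive} also raises two questions. The flattening for stage and stage2 produces all maximal coherent sets, and we do not know whether a local flattening can produce range-maximal ones only. It would also be useful to know whether a deductive semantics that agrees with CF2 on frameworks without supports, and returns only maximal coherent sets, can be flattened modularly once an order on the arguments is available.

\end{document}
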